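\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amssymb,amsmath,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Oscillations of the Stochastic Proximal Subgradient Descent\\ Compensate in Most Balls Around Every Accumulation Point}
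\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic proximal subgradient descent on definable problems, and on weakly convex problems with a Sard-type condition, for stepsizes that need not be square summable. Schechtman proved that its drift averages to zero over certain long excursions near an accumulation point. He pointed out that the natural statement, in which one averages over all the iterates lying in a neighborhood, can fail. We prove this statement for the balls around every accumulation point, in the sense of convergence in measure with respect to the radius. The set of bad radii is even asymptotically negligible in every positive Hausdorff dimension, and for the standard bump functions no radius has to be excluded. In the definable case we obtain polynomial rates. Two examples delimit the result. Convergence in measure cannot be replaced by convergence at a fixed radius. For a path differentiable function with the Sard property, the average may tend to a nonzero vector for all small radii.
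\end{abstract}

\section{Introduction}

Consider a nonempty closed convex set $\cX\subset\R^d$, two locally Lipschitz functions $f,g:\R^d\to\R$, and put $F=f+g$. The stochastic proximal subgradient descent (SPGD) for minimizing $F$ on $\cX$ is the recursion
\begin{equation}\label{eq:spgd}
x_{n+1}\in\argmin_{y\in\cX}\Big\{g(y)+\frac1{2\gamma_n}\norm{y-(x_n-\gamma_nv_n+\gamma_n\eta_{n+1})}^2\Big\},\qquad v_n\in\partial f(x_n),
\end{equation}
with stepsizes $\gamma_n$ and noise $\eta_{n+1}$. Here $\partial$ is the Clarke subdifferential. Writing $\cN_\cX$ for the normal cone, the optimality condition gives
\begin{equation}\label{eq:drift}
x_{n+1}=x_n-\gamma_nw_n+\gamma_n\eta_{n+1},\qquad w_n=v_n+v_n^g+v_n^\cX,
\end{equation}
with $v_n^g\in\partial g(x_{n+1})$ and $v_n^\cX\in\cN_\cX(x_{n+1})$. We call $w_n$ the drift.

For path differentiable functions with a Sard-type condition, bounded runs approach the critical set $\cZ=\{x\in\cX:0\in\partial f(x)+\partial g(x)+\cN_\cX(x)\}$, see \cite{BHS,DDKL,Sch}. The drift need not vanish, and the iterates need not converge \cite{RZ}. What remains true is that the drift cancels on average. Let $U,V$ be open neighborhoods of an accumulation point with $\overline U\subset V$. Let $A$ be the union of the maximal runs of consecutive indices along which the iterates stay in $V$ and visit $U$. Then
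\begin{equation}\label{eq:old}
\frac{\sum_{i<n,\,i\in A}\gamma_iw_i}{\sum_{i<n,\,i\in A}\gamma_i}\xrightarrow[n\to\infty]{}0 .
\end{equation}
This \emph{oscillation compensation} was discovered by Bolte, Pauwels and R\'ios-Zertuche \cite{BPR} for the deterministic subgradient method. Its extension to the SPGD is the main theorem of Schechtman \cite{Sch}.

Both works present \eqref{eq:old} as a substitute for a simpler statement. For a weight $\psi:\R^d\to\R_+$, set
\[
T_n(\psi)=\sum_{i<n}\gamma_i\psi(x_i),\qquad W_n(\psi)=\sum_{i<n}\gamma_i\psi(x_i)w_i,\qquad R_n(\psi)=\frac{W_n(\psi)}{T_n(\psi)},
\]
and identify a set with its indicator function. One would like to have
\begin{equation}\label{eq:exact}
R_n(U)\xrightarrow[n\to\infty]{}0
\end{equation}
when $U$ is, say, a ball around an accumulation point. This appears as a heuristic in \cite[Eq.~(2)]{BPR}. It is singled out as the desirable result at the end of \cite[Section~3]{Sch}, where it is also observed that it fails for some $U$.

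The closest results known to us are \cite[Th.~6]{BPR} and its stochastic version by Bianchi and R\'ios-Zertuche \cite{BR}. They need no Sard condition and allow stepsizes that vanish arbitrarily slowly. They give $R_n(\psi)\to0$ for continuous $\psi$, along subsequences on which $T_n(\psi)$ is at least a fixed fraction of the total time. They therefore say nothing about accumulation points that are visited rarely.

Of course, \eqref{eq:exact} holds if the iterates converge. For the deterministic method with steps of order $1/n$, and a function definable in a polynomially bounded o-minimal structure, convergence was proved by Lai and Song \cite{LS}. Chzhen and Schechtman \cite{CS} gave another proof, together with stationarity rates. With noise and slowly decreasing steps, convergence fails already for convex piecewise affine functions, see Kong \cite{Kong} and Th.~\ref{th:ex} below.

This paper makes three contributions. We first prove \eqref{eq:exact} at \emph{every} accumulation point, in measure with respect to the radius of the ball, for problems that are definable in an arbitrary o-minimal structure and for weakly convex problems with the Sard property. The assumptions on the steps and on the noise are those of \cite{Sch}. We then give, in the definable case, polynomial rates for this convergence and for \eqref{eq:old}, and a quantitative form of the divergence of travel times between accumulation points. Lastly, we show that the mode of convergence cannot be upgraded to convergence at a fixed radius, and that the result is false under path differentiability and the Sard condition alone.

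\medskip
\noindent\textbf{Paper organisation.} Section~\ref{sec:prelim} collects the facts we use on weakly convex and definable functions. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $B(x,r)$ for the open ball, $\acc\{x_n\}$ for the set of accumulation points, and $\Leb$ for the Lebesgue measure on $\R$. The distance to the empty set is $+\infty$. For $E\subset\R$ and $\alpha>0$, the Hausdorff content $\cH^\alpha_\infty(E)$ is the infimum of $\sum_l|J_l|^\alpha$ over the countable covers of $E$ by intervals $J_l$. Thus $\cH^1_\infty$ is the Lebesgue outer measure, and $E$ has Hausdorff dimension zero if and only if $\cH^\alpha_\infty(E)=0$ for all $\alpha>0$.

Let $\tau_n=\sum_{i<n}\gamma_i$. An interval of indices $[m,n]$ has \emph{duration} $\tau_n-\tau_m$. Its iterates are $x_m,\dots,x_n$, and a sum over it is taken over $m\le i<n$.

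\subsection{Path differentiable and weakly convex functions}\label{sec:wc}
A locally Lipschitz function $f$ is \emph{path differentiable} if, along every absolutely continuous (a.c.) curve $c$ and for almost every $t$, we have $(f\circ c)'(t)=\ip{v}{\dot c(t)}$ for all $v\in\partial f(c(t))$. If $c$ stays in $\cX$, then $\dot c(t)$ is orthogonal to $\cN_\cX(c(t))$ for almost every $t$.

We call $f$ \emph{weakly convex} if for every ball there is $\mu\geq 0$ such that $f+\frac\mu2\norm{\cdot}^2$ is convex on it. Such a function is path differentiable, and on this ball $\ip{v-v'}{x-x'}\ge-\mu\norm{x-x'}^2$ for $v\in\partial f(x)$ and $v'\in\partial f(x')$.

Let $f,g$ be weakly convex and let $K$ be compact and convex. By the theory of gradient flows of semiconvex functions \cite{Bre,AGS}, there is a constant $C$ such that from every point of $K$ starts a $C$-Lipschitz curve $\sz:\R_+\to K$ satisfying, for almost all $s\le t$,
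\begin{equation}\label{eq:flow}
-\dot\sz(t)\in(\partial f+\partial g+\cN_K)(\sz(t)),\qquad (F\circ\sz)'(t)=-\norm{\dot\sz(t)}^2,\qquad\norm{\dot\sz(t)}\le e^{C(t-s)}\norm{\dot\sz(s)}.
\end{equation}

\subsection{Definable functions and families}\label{sec:def}
``Definable'' refers to a fixed o-minimal structure on the real field, with parameters allowed. Semialgebraic sets are the basic example. A locally Lipschitz definable function is path differentiable \cite[Th.~5.8]{DDKL}, and its Clarke subdifferential has a definable graph. A family $(S_a)$ of sets is definable if $\{(a,x):x\in S_a\}$ is, and a family of maps is definable if the family of their graphs is. We use the following standard consequences of cell decomposition and definable triviality \cite[Chapters 3, 4, 6, 7, 9]{vdD}.
\begin{enumerate}[(O1)]
\item A definable family of nonempty sets has a definable selection.
\item For a definable family of maps from subsets of $\R$ to $\R^m$, there is $N$ with the following property. After removing at most $N$ points, each domain is a union of at most $N$ disjoint open intervals on which the map is $C^1$ with monotone coordinates.
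\item The members of a definable family have a bounded number of connected components, and these components form a definable family. There is a definable family of continuous paths such that any two points of a component are joined, inside it, by one of these paths.
\item A nonempty definable set satisfies $\dim(\overline S\setminus S)<\dim S$. If $\dim S\le j$, the set $M$ of points of $S$ near which $S$ is a $j$-dimensional $C^1$ submanifold is definable, uniformly in families, and $\dim(S\setminus M)<j$. A definable subset of $M$ with empty interior in $M$ has dimension less than $j$.
\end{enumerate}

\section{Main results}\label{sec:main}

The first two assumptions are those of \cite{Sch}.

\begin{assumption}\label{as:1}
The steps are deterministic and positive, $\sum_n\gamma_n=\infty$, and $x_0\in\cX$. The sequences $(x_n)$ and $(\eta_n)$ are adapted to a filtration $(\cF_n)$, and $\E[\eta_{n+1}\mid\cF_n]=0$.
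\end{assumption}

\begin{assumption}\label{as:2}
The sequence $(x_n)$ is almost surely bounded. For some $q\ge2$ we have $\sum_n\gamma_n^{1+q/2}<\infty$ and, for every compact set $Q$, almost surely $\sup_n\E[\norm{\eta_{n+1}}^q\mathbf 1_{x_n\in Q}\mid\cF_n]<\infty$.
\end{assumption}

If the noise has bounded conditional moments of all orders, this allows $\gamma_n=(n+1)^{-\beta}$ for any $\beta\in(0,1]$. The steps need not be monotone.

\begin{assumption}\label{as:3}
One of the following holds.
\begin{enumerate}[(a)]
\item The functions $f,g$ and the set $\cX$ are definable. We then put $p=(8d+6)q$.
\item The functions $f,g$ are weakly convex and $F(\cZ)$ has empty interior. We then put $p=2q$.
\end{enumerate}
\end{assumption}

In \cite{Sch} it is only assumed that $f,g$ are path differentiable and that $F(\cZ)$ has empty interior. Th.~\ref{th:ex} shows that this is not enough for what follows.

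Choose $n_0$ such that $\gamma_n\le1$ for $n\ge n_0$, and let $n_{k+1}$ be the first $n$ with $\tau_n-\tau_{n_k}\ge1$. The interval $[n_k,n_{k+1}]$ is the $k$-th \emph{window}. Its duration lies in $[1,2]$. For $\eps\ge0$ define
\[
a_k(\eps)=\max\big\{\norm{x_n-x_m}-\eps(\tau_n-\tau_m):\ n_k\le m\le n\le n_{k+1}\big\}\ \ge0 .
\]
This is the amplitude of the oscillations once a motion of speed $\eps$ is discounted. The analysis of \cite{Sch} rests on the fact that $a_k(0)\to0$. We need a summable version of it.

\begin{theorem}[Summable amplitudes]\label{th:amp}
Under Assumptions~\ref{as:1}--\ref{as:3}, almost surely $\sum_ka_k(\eps)^p<\infty$ for every $\eps>0$. In case (a) this also holds for $\eps=0$.
\end{theorem}

We state the main result for the sublevel sets $U_r=\{h<r\}$ of a $1$-Lipschitz function $h:\R^d\to\R$. The choice $h=\norm{\cdot-x}$ gives the balls $B(x,r)$. The choice $h=\dist(\cdot,U)$ gives the enlargements of an arbitrary set $U$, which are the sets discussed at the end of \cite[Section~3]{Sch}.

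\begin{theorem}[Exact oscillation compensation]\label{th:main}
Under Assumptions~\ref{as:1}--\ref{as:3}, the following holds almost surely, simultaneously for all $1$-Lipschitz $h$ and all $r_0$ such that $U_{r_0}$ contains an accumulation point of $(x_n)$.
\begin{enumerate}[i)]
\item For all $\eps,\alpha>0$,
\[
\cH^\alpha_\infty\big(\{r\ge r_0:\ \norm{R_n(U_r)}>\eps\}\big)\xrightarrow[n\to\infty]{}0 .
\]
In particular, $r\mapsto R_n(U_r)$ tends to $0$ in Lebesgue measure on $[r_0,\infty)$. Moreover, every subsequence has a further subsequence along which $R_n(U_r)\to0$ for all $r\ge r_0$ outside a set of Hausdorff dimension zero.
\item There is a set $E\subset\R$ of Hausdorff dimension zero such that
\[
\frac{W_n(U_r)}{T_n(U_{r'})}\xrightarrow[n\to\infty]{}0\qquad\text{whenever } r_0\le r<r' \text{ and } r\notin E .
\]
In particular, if $\liminf_nT_n(U_{r_0})/\tau_n>0$, then $R_n(U_r)\to0$ for all $r\ge r_0$ outside $E$.
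\item If $\psi\ge0$ is positive at some accumulation point and $\psi^{1/p}$ is Lipschitz, then $R_n(\psi)\to0$.
\end{enumerate}
\end{theorem}

Item iii) applies, for every $x\in\acc\{x_n\}$ and every $r>0$, to the bump function equal to $\exp(-1/(r^2-\norm{y-x}^2))$ on $B(x,r)$ and to zero elsewhere. Neither i) nor iii) requires a lower bound on the fraction of time spent near $x$.

In the definable case the convergence is polynomial in the time spent in the neighborhood. We do not claim that the exponents are optimal.

\begin{theorem}[Rates]\label{th:rate}
Under Assumptions~\ref{as:1}, \ref{as:2} and \ref{as:3}(a), the following holds almost surely, with random implied constants.
\begin{enumerate}[i)]
\item For $h$, $r_0$, $\psi$ as in Th.~\ref{th:main} and $r_1>r_0$,
\[
\int_{r_0}^{r_1}\min\big(1,\norm{R_n(U_r)}\big)\,dr=O\big(T_n(U_{r_0})^{-1/(p+1)}\big),\qquad\norm{R_n(\psi)}=O\big(T_n(\psi)^{-1/p}\big).
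\]
\item The ratio in \eqref{eq:old} is $O\big((\sum_{i<n,\,i\in A}\gamma_i)^{-1/p}\big)$.
\item If $m_1<m_1'\le m_2<m_2'\le\dots$ and $\inf_l\|x_{m_l'}-x_{m_l}\|>0$, then $\sum_l(\tau_{m'_l}-\tau_{m_l})^{1-p}<\infty$.
\end{enumerate}
\end{theorem}

We close with the two examples.

\begin{theorem}[Limits of exact compensation]\label{th:ex}
Let $d=2$ and $g=0$.
\begin{enumerate}[i)]
\item Let $(\gamma_n)$ be any positive sequence with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$. There is a Lipschitz, path differentiable function $f$, smooth outside a line, whose Clarke critical values form a null set, with the following property. Some bounded sequence $x_{n+1}=x_n-\gamma_n\nabla f(x_n)$ avoiding this line satisfies $0\in\acc\{x_n\}$ and
\[
R_n(B(0,r))\xrightarrow[n\to\infty]{}(0,-1)\qquad\text{for every } r\in(0,1).
\]
\item Let $\cX=[0,1]\times[-1,1]$ and $f(y,z)=|z|$. There is a run of the SPGD with bounded noise and nonincreasing steps, satisfying Assumptions~\ref{as:1} and \ref{as:2}, such that almost surely $0\in\acc\{x_n\}$ and, for every $r\in(0,1)$, the vector $(0,-1)$ is an accumulation point of $R_n(B(0,r))$.
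\end{enumerate}
\end{theorem}

By the first example, under the assumptions of \cite{Sch} the limit \eqref{eq:exact} may fail for all small balls and along all subsequences. The failure of compensation in \cite[Section~3]{RZ} is of a different kind, since it relies on a violation of the Sard condition. The second example satisfies both (a) and (b). It shows that Th.~\ref{th:main}-i) cannot be strengthened to convergence for almost every radius, and that one cannot take $r'=r$ in Th.~\ref{th:main}-ii).

\section{Proofs}\label{sec:proofs}

Put $\ell_n=2+\norm{v_n}+\norm{v_n^g}+\|v_n^\cX\|$. The following lemma is the only probabilistic input for Th.~\ref{th:amp}--\ref{th:rate}. The moment estimate in its proof is that of \cite[Prop.~4.2]{Ben}.

\begin{lemma}\label{lm:noise}
Almost surely, there are $L\ge1$ and positive numbers $\theta_k$ with $\sum_k\theta_k^q<\infty$ such that $\gamma_i\le\theta_k$ for $n_k\le i<n_{k+1}$ and, for $n_k\le m\le n\le n_{k+1}$,
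\begin{equation}\label{eq:noise}
\Big\|x_n-x_m+\sum_{i=m}^{n-1}\gamma_iw_i\Big\|\le\theta_k,\qquad\sum_{i=m}^{n-1}\gamma_i\ell_i\le L(\tau_n-\tau_m)+\theta_k .
\end{equation}
In particular, $\norm{x_n-x_m}\le L(\tau_n-\tau_m)+2\theta_k$.
\end{lemma}

\begin{proof}
Let $L_g$ be a Lipschitz constant of $g$ on a ball containing the iterates. Comparing $x_{i+1}$ with $y=x_i$ in \eqref{eq:spgd} gives $\norm{x_{i+1}-x_i}\le2\gamma_i(L_g+\norm{v_i}+\norm{\eta_{i+1}})$. By \eqref{eq:drift}, $\ell_i\le C(1+\norm{\eta_{i+1}})$ for an almost surely finite $C$.

Fix an integer $N$ and let $\chi_i$ be the indicator of $\{\E[\norm{\eta_{i+1}}^q\mid\cF_i]\le N^q\}$. Let $\xi_{i+1}$ be either $\chi_i\eta_{i+1}$ or $\chi_i(\norm{\eta_{i+1}}-\E[\norm{\eta_{i+1}}\mid\cF_i])$. These are martingale differences with $\E\norm{\xi_{i+1}}^q\le(2N)^q$. Since a window lasts at most $2$, the Burkholder--Davis--Gundy and H\"older inequalities give
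\[
\E\max_{n_k\le m\le n\le n_{k+1}}\Big\|\sum_{i=m}^{n-1}\gamma_i\xi_{i+1}\Big\|^q\le C_{q,d}\,\E\Big(\sum_{i=n_k}^{n_{k+1}-1}\gamma_i^2\norm{\xi_{i+1}}^2\Big)^{q/2}\le C_{q,d,N}\sum_{i=n_k}^{n_{k+1}-1}\gamma_i^{1+q/2}.
\]
So the $q$-th powers of these maxima are almost surely summable in $k$. Also $\gamma_i^q\le\gamma_i^{1+q/2}$ for $i\ge n_0$. Almost surely there is an $N$ for which all the $\chi_i$ equal $1$. For this $N$, take for $\theta_k$ a large multiple of the sum of the two maxima and of the largest step of the window.
\end{proof}

Until Section~\ref{sec:ex} we fix an outcome for which $(x_n)$ is bounded and Lemma~\ref{lm:noise} holds. We set
\[
K=\{x\in\cX:\norm x\le1+\sup\nolimits_n\norm{x_n}\},\qquad F_k=F(x_{n_k}),\qquad\delta_k=a_k(0).
\]
The letter $C$ denotes constants that may depend on this outcome and whose value may vary between occurrences.

\subsection{Proof of Th.~\ref{th:amp} in the weakly convex case}

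Let $\sz_k$ be the solution of \eqref{eq:flow} starting at $x_{n_k}$. Take $k$ so large that $\bar\theta_k=\theta_k+\theta_{k+1}\le1$. Let $\sY$ be the piecewise affine curve whose value at time $\tau_n-\tau_{n_k}$ is $x_{n_k}-\sum_{i=n_k}^{n-1}\gamma_iw_i$, for $n_k\le n\le n_{k+2}$. During step $i$ we have $\dot\sY=-w_i$, and $\sY$ is within $C\bar\theta_k$ of both $x_i$ and $x_{i+1}$.

Write $-\dot\sz_k=u+u^g+u^K$ according to \eqref{eq:flow}. All three vectors are bounded by $C$, and
\[
\frac12\frac d{dt}\norm{\sY-\sz_k}^2=-\ip{v_i-u}{\sY-\sz_k}-\ip{v_i^g-u^g}{\sY-\sz_k}-\ip{v_i^\cX-u^K}{\sY-\sz_k}.
\]
Replace $\sY$ by $x_i$ in the first term and by $x_{i+1}$ in the other two, at a cost $C\bar\theta_k\ell_i$. Since $v_i^\cX\in\cN_K(x_{i+1})$, weak convexity and the monotonicity of $\cN_K$ bound the right-hand side by $C\norm{\sY-\sz_k}^2+C\bar\theta_k\ell_i$. By Gr\"onwall's lemma and \eqref{eq:noise},
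\begin{equation}\label{eq:shadow}
\norm{x_n-\sz_k(\tau_n-\tau_{n_k})}\le C\bar\theta_k^{1/2},\qquad n_k\le n\le n_{k+2}.
\end{equation}
Let $e_k$ be the integral of $\norm{\dot\sz_k}^2$ over $[0,\tau_{n_{k+1}}-\tau_{n_k}]$, an interval containing $[0,1]$. By \eqref{eq:flow} and \eqref{eq:shadow}, $F_{k+1}-F_k=-e_k+o(1)$.

We recall the usual argument showing that $(F_k)$ converges. Suppose that $\liminf F_k<c<\limsup F_k$. Then $F_k\le c<F_{k+1}$ for infinitely many $k$, and along these indices $e_k\to0$ and $F_k\to c$. Pick $s_k\in[0,1]$ at which the inclusion in \eqref{eq:flow} holds and $\norm{\dot\sz_k(s_k)}^2\le e_k$. Then $\norm{\sz_k(s_k)-x_{n_k}}\le e_k^{1/2}$. By closedness of the graphs, an accumulation point $x$ of these $x_{n_k}$ satisfies $0\in(\partial f+\partial g+\cN_K)(x)$, and $\cN_K(x)=\cN_\cX(x)$ by the choice of $K$. Hence $c\in F(\cZ)$. As $c$ ranges over an open interval, this contradicts (b).

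Consequently $e_k\to0$. By the last property in \eqref{eq:flow}, $\norm{\dot\sz_k}\le Ce_k^{1/2}$ almost everywhere on $[1,4]$. Given $\eps>0$, the curve $\sz_k$ is thus $\eps$-Lipschitz on $[1,4]$ for large $k$, and \eqref{eq:shadow} yields $a_{k+1}(\eps)\le C\bar\theta_k^{1/2}$. Therefore $\sum_ka_k(\eps)^{2q}<\infty$.\qed

\subsection{Proof of Th.~\ref{th:amp} in the definable case}

We combine an approximate descent inequality with a bound on the measure of nearly critical values. The idea of following the iterates through nested neighborhoods of sets of decreasing dimension comes from \cite{LS,CS}. Those papers use Lipschitz stratifications, which require a polynomially bounded structure. Here the sets are allowed to depend on the accuracy.

Consider on $K$ the three pairs
\[
(\varphi_1,D_1)=(f,\partial f),\qquad(\varphi_2,D_2)=(g,\partial g),\qquad(\varphi_3,D_3)=\big(0,\cN_\cX\cap\overline{B(0,1)}\big).
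\]
Each $D_l$ has nonempty values and a compact definable graph over $K$. Along any a.c.\ curve $c$ in $K$ we have, almost everywhere, the chain rule $(\varphi_l\circ c)'=\ip v{\dot c}$ for all $v\in D_l(c)$. Let $D_l^\rho(x)$ be the union of the sets $D_l(y)$ over $y\in K$ with $\norm{y-x}\le\rho$, and define
\[
\omega_\rho(x,u)=\max_{l}\ \max\{\ip{v-v'}u:\ v,v'\in D^\rho_l(x)\}.
\]
This function is definable in $(\rho,x,u)$ and is a seminorm in $u$.

\begin{lemma}\label{lm:tube}
For every definable family of $C^1$ curves $c:J\to K$, defined on open intervals, there is $C$ such that $\int_J\omega_\rho(c,\dot c)\,dt\le C\rho$ for all curves of the family and all $\rho>0$.
\end{lemma}

\begin{proof}
It suffices to treat one $l$ at a time. By (O1), choose points $y(t),y'(t)\in K$ within $\rho$ of $c(t)$, and vectors $v(t)\in D_l(y(t))$, $v'(t)\in D_l(y'(t))$, which maximize $\ip{v-v'}{\dot c(t)}$. The choice is definable in $t$, $\rho$ and the parameter of the curve. By (O2), $J$ splits into a bounded number of points and intervals on which $e=y-c$ and $e'=y'-c$ are $C^1$ with monotone coordinates. On such an interval, $\int\norm{\dot e}$ and $\int\norm{\dot e'}$ are at most $2d\rho$. The chain rule along $y$ and $y'$ gives, almost everywhere,
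\[
\ip{v-v'}{\dot c}=\frac d{dt}\big(\varphi_l(y)-\varphi_l(y')\big)-\ip v{\dot e}+\ip{v'}{\dot e'}.
\]
Since $|\varphi_l(y)-\varphi_l(y')|\le C\rho$, the integral over each interval is at most $C\rho$.
\end{proof}

The next lemma is a quantitative Sard estimate in the spirit of \cite{YC}. Let $\cZ_\rho$ be the set of $x\in K$ for which
\[
\conv D_1^\rho(x)+\conv D_2^\rho(x)+(L+1)\conv D_3^\rho(x)
\]
contains a vector of norm at most $\rho$. These sets increase with $\rho$, and they form a definable family by Carath\'eodory's theorem.

\begin{lemma}\label{lm:sard}
For all $\rho>0$, $\Leb F(\cZ_\rho)\le C\rho$.
\end{lemma}

\begin{proof}
By (O1), there is a definable family of maps $c:F(\cZ_\rho)\to\cZ_\rho$ with $F(c(t))=t$. By (O2), up to finitely many points, each consists of a bounded number of $C^1$ curves of bounded length. For almost every $t$ and every $v\in\conv D_l^\rho(c(t))$, the chain rule gives $|(\varphi_l\circ c)'-\ip v{\dot c}|\le\omega_\rho(c,\dot c)$. Hence
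\[
1=(F\circ c)'\le\rho\norm{\dot c}+(L+3)\,\omega_\rho(c,\dot c).
\]
Integrate and apply Lemma~\ref{lm:tube}.
\end{proof}

\begin{lemma}\label{lm:flat}
Let $(S_a)$ be a definable family of closed subsets of $K$ of dimension at most $j$. There are $C\ge1$ and a definable family $(S'_{a,\rho,\eps})$, with $\rho>0$ and $0<\eps\le1$, of closed subsets of $K$ of dimension less than $j$ (empty if $j=0$) with the following property. Let $B$ be a closed ball of radius $\rho$ whose center is at distance more than $C\rho/\eps$ from $S'_{a,\rho,\eps}$. Then $S_a\cap B$ has at most $C$ connected components and, for $y,y'$ in the same component,
\begin{equation}\label{eq:flat}
|\varphi_l(y')-\varphi_l(y)-\ip v{y'-y}|\le\eps\rho\qquad\text{for all } l,\ z\in K\cap B,\ v\in D_l(z).
\end{equation}
\end{lemma}

\begin{proof}
Apply (O3) and (O2) to the family of all sets $S_a\cap B$. The number of components is bounded. Moreover, two points of a component are joined in it by a piecewise $C^1$ path whose coordinates have a bounded number of monotone pieces. This path has length at most $C_0\rho$, for a constant $C_0$. If $j=0$, the components are points and there is nothing more to prove.

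Let $j\ge1$ and $\eps'=\eps/(C_0\sqrt d)$. Let $M\subset S_a$ be the manifold of (O4), which is open in $S_a$. For $I\subset\{1,\dots,d\}$ with $|I|=j$, let $\pi_I$ be the projection on the coordinates in $I$. If $\pi_I$ is bijective on the tangent space $T_yM$, let $(b_{I,i}(y))_{i\in I}$ be the basis of $T_yM$ that it sends to the canonical basis. Call $I$ \emph{admissible} at $y$ if, in addition, these vectors have norm at most $\sqrt d$. Every $y\in M$ has an admissible $I$: choose a $j\times j$ minor of largest absolute value in a basis of $T_yM$ and use Cramer's rule. Set
\[
E_{I,i}=\{y\in M:\ I\text{ is admissible at }y\text{ and }\omega_{2\rho}(y,b_{I,i}(y))>\eps'\}.
\]
Let $O_{I,i}$ be the interior of $E_{I,i}$ in $M$, and define
\[
S'=S'_{a,\rho,\eps}=(S_a\setminus M)\cup\bigcup_{I,i}\big(\overline{E_{I,i}}\setminus O_{I,i}\big).
\]
These sets are closed, form a definable family, and have dimension less than $j$ by (O4).

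We claim that every $y\in E_{I,i}$ is within $C_1\rho/\eps$ of $S'$, for a constant $C_1$. We may assume that $y\in O_{I,i}$. Let $\Gamma$ be the set of points of $O_{I,i}$ whose coordinates in $I\setminus\{i\}$ are those of $y$. It is a one-dimensional $C^1$ manifold on which the $i$-th coordinate is a local diffeomorphism. The component of $y$ in $\Gamma$ is thus a curve $c:J\to K$, parametrized by this coordinate on an open interval, with $\dot c=b_{I,i}(c)$. By (O3) these curves belong to a definable family, so Lemma~\ref{lm:tube} gives $\eps'|J|\le C\rho$. As $\norm{\dot c}\le\sqrt d$, the curve has a limit $y^*\in\overline{E_{I,i}}$ at the right end of $J$, and $\norm{y^*-y}\le\sqrt d\,|J|$. If $y^*$ were in $O_{I,i}$, it would lie in the same component of $\Gamma$, although its $i$-th coordinate is not in $J$. So $y^*\in S'$, which proves the claim.

Take $C\ge C_1+1$. For $B$ as in the statement, $S_a\cap B$ is contained in $M$ and meets no $E_{I,i}$. Expanding in an admissible basis gives $\omega_{2\rho}(y,u)\le\sqrt d\,\eps'\norm u$ for all $y\in S_a\cap B$ and $u\in T_yM$. Now join $y$ to $y'$ by a path $c$ in $S_a\cap B$ of length at most $C_0\rho$. The vector $v$ in \eqref{eq:flat} belongs to $D_l^{2\rho}(c(t))$ for all $t$. By the chain rule, the left-hand side of \eqref{eq:flat} is at most $\int\omega_{2\rho}(c,\dot c)\le\eps\rho$.
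\end{proof}

\begin{lemma}\label{lm:descent}
There is $C_*\ge1$ such that, for all $k$ and all $\lambda\in(0,1]$,
\[
F_{k+1}-F_k+\lambda\delta_k\le C_*\big(\lambda^2+\theta_k\lambda^{-4d}\big).
\]
\end{lemma}

\begin{proof}
Put $\eps=\lambda^2$ and $\theta=\theta_k$. No constant below depends on $k$ or $\lambda$. For $m\le n$ in the $k$-th window, let
\[
G(m,n)=F(x_n)-F(x_m)+\lambda\norm{x_n-x_m}.
\]
This quantity is subadditive under concatenation of intervals.

Start from $S_d=K$ and $r_d=\theta$. For $j=d,\dots,0$, put $\rho_j=5Lr_j/\eps$. Let $S_{j-1}$ be the set that Lemma~\ref{lm:flat} associates with $(S_j,\rho_j,\eps)$, and let $r_{j-1}=C_j\rho_j/\eps$, where $C_j$ is the constant of that lemma. Each $S_j$ belongs to a fixed definable family, so $C_j$ does not depend on $(\theta,\eps)$. We have $S_{-1}=\emptyset$ and $\theta=r_d\le\dots\le r_0\le C\theta\eps^{-2d}$.

Call an interval \emph{$j$-free} if all its iterates are at distance more than $r_j$ from $S_j$. We prove, for $j=d,\dots,0$, that every $(j-1)$-free interval satisfies
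\begin{equation}\label{eq:ind}
G(m,n)\le C\big(\eps(\tau_n-\tau_m)+r_j\big).
\end{equation}
We may assume \eqref{eq:ind} for $j$-free intervals. Indeed, there are none if $j=d$, and otherwise this follows from the previous step since $r_{j+1}\le r_j$.

Cut a $(j-1)$-free interval into blocks of duration in $[r_j/\eps,2r_j/\eps]$, the last one possibly shorter. This is possible because the steps are at most $\theta$. There are at most $1+\eps(\tau_n-\tau_m)/r_j$ blocks, so it suffices to show that $G\le Cr_j$ on each of them.

Fix a block, and let $B$ be the closed ball of radius $\rho_j$ centered at its first iterate. Lemma~\ref{lm:flat} applies to $S_j\cap B$. By Lemma~\ref{lm:noise}, $B$ contains every point within $r_j$ of an iterate of the block. Take the first index $i$ of the block, if any, with $\dist(x_i,S_j)\le r_j$. Then $x_i$ is within $r_j$ of a component $\Sigma$ of $S_j\cap B$. Let $i'$ be the \emph{last} index of the block with $\dist(x_{i'},\Sigma)\le r_j$, and repeat the procedure from $i'+1$. No component is used twice. The block is therefore a concatenation of a bounded number of $j$-free intervals, single steps, and intervals of the form $[i,i']$. On the first two kinds we have $G\le Cr_j$, by induction and by Lemma~\ref{lm:noise} respectively.

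Consider $[i,i']$, with duration $t$ and displacement $\Delta=x_{i'}-x_i$. If $t\le\theta$, then $\norm\Delta\le(L+2)\theta$ and $G\le Cr_j$. Suppose that $t>\theta$, so that $\norm\Delta\le(L+2)t$. Choose $y,y'\in\Sigma$ within $r_j$ of $x_i$ and $x_{i'}$ respectively. For $i\le s<i'$, apply \eqref{eq:flat} to $v_s$, to $v_s^g$ and, if $v_s^\cX\neq0$, to $v_s^\cX/\|v_s^\cX\|$. Since $\eps\rho_j=5Lr_j$, we get
\[
F(x_{i'})-F(x_i)\le\ip{w_s}\Delta+Cr_j\ell_s .
\]
Average with the weights $\gamma_s/t$ and use \eqref{eq:noise}:
\[
F(x_{i'})-F(x_i)\le-\frac{\norm\Delta^2}t+\frac{\theta\norm\Delta}t+Cr_j\le-\frac{\norm\Delta^2}t+Cr_j .
\]
As $\lambda\norm\Delta-\norm\Delta^2/t\le\eps t/4\le r_j$, we obtain $G(i,i')\le Cr_j$. This proves \eqref{eq:ind}.

Every interval is $(-1)$-free. Hence $G(m,n)\le C(\lambda^2+\theta\lambda^{-4d})$ throughout the window. Choose $m\le n$ with $\norm{x_n-x_m}=\delta_k$, and add the inequalities for $[n_k,m]$, $[m,n]$ and $[n,n_{k+1}]$.
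\end{proof}

We can now count the windows of large diameter. Suppose that $\theta_k\le1$. By \eqref{eq:noise}, the step-weighted average of $w_i$ over the $k$-th window has norm at most $\delta_k+\theta_k$, and that of $\|v_i^\cX\|$ is at most $L+1$. Every point of the segment $[x_{n_k},x_{n_{k+1}}]\subset K$ is within $\delta_k$ of all the iterates of the window. Since the values of $D_3$ contain $0$, this segment lies in $\cZ_{\delta_k+\theta_k}$. Hence
\begin{equation}\label{eq:between}
\text{every number between $F_k$ and $F_{k+1}$ belongs to } F(\cZ_{\delta_k+\theta_k}).
\end{equation}

Let $s\in(0,1]$, $\mu=\kappa s^2$ and $V=F(\cZ_{3C_*\mu})$. By Lemma~\ref{lm:sard}, we can fix $0<\kappa\le1/(4C_*)$, independent of $s$, so that $\Leb V\le s^2/(16C_*)$. Call $k$ \emph{quiet} if $\theta_k\le\mu^{4d+2}$. By Lemma~\ref{lm:noise}, at most $Cs^{-(8d+4)q}$ indices are not quiet. For a quiet $k$, Lemma~\ref{lm:descent} gives
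\[
F_{k+1}-F_k+\lambda\delta_k\le2C_*\lambda^2\qquad\text{for all }\lambda\in[\mu,1].
\]
If $F_{k+1}>F_k$, the choice $\lambda=\mu$ gives $\delta_k\le2C_*\mu$, so that $[F_k,F_{k+1}]\subset V$ by \eqref{eq:between}. If $\delta_k>s$, the choice $\lambda=s/(4C_*)$ gives $F_{k+1}\le F_k-s^2/(8C_*)$.

Consider $\Phi_k=\Leb([\min_KF,F_k]\setminus V)$, which lies between $0$ and $\max_KF-\min_KF$. It does not increase at a quiet index, and it decreases by at least $s^2/(16C_*)$ at a quiet index with $\delta_k>s$. Its total increase is at most $C$ times the number of indices that are not quiet. Therefore
\[
\#\{k:\delta_k>s\}\le Cs^{-(8d+4)q-2}\qquad\text{for all } s\in(0,1].
\]
Since $(\delta_k)$ is bounded and $p>(8d+4)q+2$, we conclude that $\sum_k\delta_k^p<\infty$. Finally, $a_k(\eps)\le\delta_k$.\qed

\subsection{Proof of Th.~\ref{th:main}}

We abbreviate $T_n(U_r)$, $W_n(U_r)$, $R_n(U_r)$ to $T_n(r)$, $W_n(r)$, $R_n(r)$. Since $\delta_k\le2\eps+a_k(\eps)$ for all $\eps>0$, we have $\delta_k\to0$. A neighborhood of an accumulation point thus contains all the iterates of infinitely many windows. Hence $T_n(r_0)\to\infty$ and $T_n(\psi)\to\infty$.

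For $\eps\in(0,1]$ put $b_k=a_k(\eps)+\theta_k$ and $A_\eps=1+\sum_kb_k^p$. This sum is finite by Th.~\ref{th:amp}, as $p\ge q$. In this subsection $C$ does not depend on $\eps$.

\begin{lemma}\label{lm:blocks}
If $b_k\le s\le\eps$, the $k$-th window can be cut into blocks such that, on each of them,
\[
\Big\|\sum\gamma_iw_i\Big\|\le2\eps\sum\gamma_i,\qquad\sum\gamma_i\norm{w_i}\le(L+1)\sum\gamma_i,\qquad\diam\{x_i\}\le4s .
\]
Consequently, for all $n$, all $r$ and all $0<s\le\eps\le1$,
\begin{equation}\label{eq:master}
\norm{W_n(r)}\le2\eps\,T_n(r)+C\big(T_n(r+4s)-T_n(r-4s)\big)+CA_\eps s^{-p}.
\end{equation}
\end{lemma}

\begin{proof}
The window lasts at least $1\ge s/\eps$ and its steps are at most $s$. We can therefore cut it into blocks of duration $t\in[s/\eps,3s/\eps]$, by merging the remainder with the last complete block. On a block, \eqref{eq:noise} gives $\norm{\sum\gamma_iw_i}\le\eps t+b_k\le2\eps t$ and $\sum\gamma_i\norm{w_i}\le Lt+s\le(L+1)t$. The diameter is at most $\eps t+b_k\le4s$.

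To prove \eqref{eq:master}, set aside the indices below $n_0$, the last incomplete window, and the windows with $b_k>s$. There are at most $A_\eps s^{-p}$ of the latter, so by \eqref{eq:noise} these indices contribute at most $CA_\eps s^{-p}$. Cut the remaining windows into blocks. The blocks lying in $U_r$ contribute at most $2\eps T_n(r)$, and those lying outside $U_r$ contribute nothing. Every other block lies in $\{r-4s\le h<r+4s\}$ and contributes at most $L+1$ times its duration.
\end{proof}

It remains to control the middle term of \eqref{eq:master}, which is the time spent near the boundary of $U_r$. The point is to choose $s$ according to the time $T_n(r)$ spent in $U_r$, rather than according to $n$.

\begin{lemma}\label{lm:cover}
Let $T:\R\to\R_+$ be nondecreasing, $M,s>0$ and $\eps\in(0,1]$. The set
\[
E_\eps(T,M,s)=\{r:\ T(r)\le2M,\ \ T(r+4s)-T(r-4s)>\eps M\}
\]
is covered by at most $3/\eps$ intervals of length $8s$.
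\end{lemma}

\begin{proof}
For $r$ in this set, let $l$ be the least integer with $l\eps M>T(r-4s)$. Then $1\le l\le3/\eps$ and $l\eps M\le T(r+4s)$. If $r$ and $r'$ have the same $l$, then $T(r'-4s)<T(r+4s)$, so $r'-r<8s$.
\end{proof}

Put $s_j=2^{-j/(p+1)}$, so that $s_j^{-p}=2^js_j$.

\medskip\noindent\emph{Proof of i).} Let $j_n=\lfloor\log_2T_n(r_0)\rfloor$, which tends to infinity. Take $n$ so large that $A_\eps s_{j_n}\le\eps$. For $r\ge r_0$, let $j\ge j_n$ be such that $2^j\le T_n(r)<2^{j+1}$. If $r\notin E_\eps(T_n,2^j,s_j)$, then \eqref{eq:master} with $s=s_j$ gives $\norm{R_n(r)}\le C\eps$. By Lemma~\ref{lm:cover},
\[
\cH^\alpha_\infty\big(\{r\ge r_0:\norm{R_n(r)}>C\eps\}\big)\le\frac3\eps\sum_{j\ge j_n}(8s_j)^\alpha\xrightarrow[n\to\infty]{}0 .
\]
As $\eps$ is arbitrary, the first claim follows. From any subsequence, extract indices $m_l$ such that $\{r\ge r_0:\norm{R_{m_l}(r)}>1/l\}$ has $\cH^{1/l}_\infty$-content less than $2^{-l}$. Its $\cH^\alpha_\infty$-content is then less than $2^{-l}$ for all $\alpha\ge1/l$. So the radii that belong to infinitely many of these sets form a set of dimension zero.

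\medskip\noindent\emph{Proof of ii).} By monotonicity it suffices to treat rational $r'>r_0$. Fix such an $r'$ and a rational $\eps\in(0,1]$. Let $\nu_j$ be the last $n$ with $T_n(r')\le2^{j+1}$, and put $E_j=E_\eps(T_{\nu_j},2^j,s_j)$. By Lemma~\ref{lm:cover}, $\limsup_jE_j$ has dimension zero. Let $E$ be the union of these upper limits over all such pairs $(r',\eps)$.

Let $r<r'$ with $r\notin E$. For large $n$, let $j$ be such that $2^j\le T_n(r')<2^{j+1}$. Then $n\le\nu_j$, $r\notin E_j$ and $T_{\nu_j}(r)\le2^{j+1}$. It follows that
\[
T_n(r+4s_j)-T_n(r-4s_j)\le T_{\nu_j}(r+4s_j)-T_{\nu_j}(r-4s_j)\le\eps2^j .
\]
By \eqref{eq:master}, $\limsup_n\norm{W_n(r)}/T_n(r')\le C\eps$, and $\eps$ is arbitrary. The last assertion of ii) follows from $T_n(r')\le\tau_n$.

\medskip\noindent\emph{Proof of iii).} All but finitely many $k$ satisfy $b_k\le\eps$. For these, apply Lemma~\ref{lm:blocks} with $s=b_k$. If $u$ is the minimum of $\psi^{1/p}$ over the iterates of a block, then on this block
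\[
0\le\psi(x_i)-u^p\le(u+Cb_k)^p-u^p\le\eps u^p+C_\eps b_k^p ,
\]
where $C_\eps$ depends on $\eps$ and $\psi$. The block thus contributes to $W_n(\psi)$ a vector of norm at most $\big((L+3)\eps u^p+(L+1)C_\eps b_k^p\big)\sum\gamma_i$. Summing over the blocks and using $\sum_kb_k^p<\infty$, we get $\norm{W_n(\psi)}\le(L+3)\eps\,T_n(\psi)+O(1)$. Divide by $T_n(\psi)$, let $n\to\infty$ and then $\eps\to0$.\qed

\subsection{Proof of Th.~\ref{th:rate}}

Put now $b_k=\delta_k+\theta_k$. By Th.~\ref{th:amp}, $\sum_kb_k^p<\infty$, and $A_\eps$ is bounded uniformly in $\eps$.

\medskip\noindent\emph{Proof of i).} Suppose that $2^j\le T_n(r)<2^{j+1}$ with $j\ge0$, and let $\widetilde T=\min(T_n,3\cdot2^j)$. Inequality \eqref{eq:master} with $\eps=s=s_j$ gives
\[
\min(1,\norm{R_n(r)})\le Cs_j+C2^{-j}\big(\widetilde T(r+4s_j)-\widetilde T(r-4s_j)\big).
\]
Indeed, if the truncation is active at $r+4s_j$, the difference on the right is at least $2^j$. The integral of this difference over $\R$ is at most $24s_j2^j$. Integrating over $[r_0,r_1]$ and summing over $j\ge j_n$ gives the bound $Cs_{j_n}$, which is the first estimate.

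Let $u_k$ be the minimum of $\psi^{1/p}$ over the iterates of the $k$-th window. By \eqref{eq:noise}, this window contributes to $W_n(\psi)$ at most
\[
b_ku_k^p+C\big((u_k+Cb_k)^p-u_k^p\big)\le C\big(b_ku_k^{p-1}+b_k^p\big).
\]
The sum of $u_k^p$ over the windows completed by time $n$ is at most $T_n(\psi)$. By H\"older's inequality, $\norm{W_n(\psi)}\le C(1+T_n(\psi)^{1-1/p})$.

\medskip\noindent\emph{Proof of ii) and iii).} An interval of duration $t$ shares steps with at most $t+2$ windows. A window shares steps with at most four nonoverlapping intervals of duration at least $1$. Since $\delta_k\to0$, all but finitely many of the intervals in iii) have duration $t_l\ge1$. By H\"older's inequality,
\[
\|x_{m'_l}-x_{m_l}\|^p\le(3t_l)^{p-1}\sum\delta_k^p,
\]
where the sum is over the windows sharing steps with $[m_l,m_l']$. Summing over $l$ proves iii).

The sets $\overline U\cap K$ and $K\setminus V$ are at positive distance from each other. So all but finitely many of the runs forming $A$ also last at least $1$. Put $t=\sum_{i<n,\,i\in A}\gamma_i$. Apart from a bounded number of terms, the numerator of \eqref{eq:old} involves at most $C(1+t)$ windows, and the $k$-th of them contributes at most $4b_k$. By H\"older's inequality, its norm is at most $C(1+t)^{1-1/p}$.\qed

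\subsection{Proof of Th.~\ref{th:ex}}\label{sec:ex}

\emph{Proof of i).} As in \cite{RZ}, we first prescribe the iterates and then build $f$ from small bumps around them.

\smallskip\noindent\emph{The iterates.} For an integer $m\ge2$, put $H=m^{-5}$ and $\sigma=m^{-9}$. An \emph{$m$-sweep} is the following closed path starting at $(0,H)$. For $j=0,\dots,m^9-1$ in turn, it goes $m^j$ times around the rectangle of \emph{rank} $j$,
\[
(j\sigma,H)\to(j\sigma,2H)\to((j+3)\sigma,2H)\to((j+3)\sigma,H)\to(j\sigma,H),
\]
and then moves to $((j+1)\sigma,H)$. At the end it returns from $(1,H)$ to $(0,H)$. Vertical segments are run at speed $1$ and horizontal ones at speed $1/m$. One turn lasts $2H+6m\sigma\le3H$, and the moves outside the turns last $2m$ in total. Let $\Lambda_m$ be the duration of an $m$-sweep.

Stage $m$ consists of $N_m$ such sweeps, followed by the vertical segment leading to $(0,(m+1)^{-5})$. Let $\sY:\R_+\to\R^2$ be the concatenation of the stages. Since $\gamma_n\to0$, we can choose $N_m\ge m\Lambda_{m+1}$ so large that $\gamma_n\le(m+1)^{-9}$ whenever $[\tau_n,\tau_{n+1}]$ meets stage $m+1$.

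Set $x_n=\sY(\tau_n)+e_n$. Here $e_0=0$, and the horizontal vectors $e_n$, of norm at most $\min(\gamma_{n-1},\gamma_n)/(4n)$, are chosen to make the points $x_n$ distinct. Then $\acc\{x_n\}=[0,1]\times\{0\}$. The vectors $v_n=(x_n-x_{n+1})/\gamma_n$ are bounded, and their first coordinates $v_n^{1}$ tend to $0$. Call $n$ \emph{good} if $\sY$ stays on one ascending side of a rectangle during $[\tau_n,\tau_{n+1}]$. Along good indices, $v_n\to(0,-1)$.

\smallskip\noindent\emph{The function.} Write $x_n=(y_n,z_n)$ and $\kappa_n=|v_n^1|+1/(n+1)$. Let $\chi$ be a smooth function supported in $(-1,1)$ and equal to $1$ near $0$. For $x=(y,z)$, define
\[
f(x)=\sum_n\ip{v_n}{x-x_n}\ \chi\Big(\frac{y-y_n}{\alpha_n}\Big)\chi\Big(\frac{z-z_n}{\kappa_n\alpha_n}\Big).
\]
The points $x_n$ are isolated, since $0<z_n\to0$. We may thus take $\alpha_n>0$ so small that the supports are disjoint and the $n$-th one lies in $\{z_n/2<z<2z_n\}$. On this support $|\ip{v_n}{x-x_n}|\le C\kappa_n\alpha_n$, so $|\partial_yf|\le C\kappa_n$ and $|\partial_zf|\le C$.

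It follows that $f$ is Lipschitz, vanishes on the axis $\{z=0\}$, is smooth elsewhere, and satisfies $\nabla f(x_n)=v_n$. By Sard's theorem, its critical values form a null set. Since $\kappa_n\to0$, we have $\partial f\subset\{0\}\times\R$ on the axis. Let $c$ be an a.c.\ curve. For almost every $t$ such that $c(t)$ is on the axis, $\dot c(t)$ is horizontal and $(f\circ c)'(t)=0$. So $f$ is path differentiable.

\smallskip\noindent\emph{The averages.} Fix $r\in(0,1)$ and consider one $m$-sweep, with $m$ large. Its steps are at most $\sigma$, and $\norm{e_n}\le\sigma/4$ there. Let $J$ be the integer with $(J+1)\sigma\le r<(J+2)\sigma$, so that $J\sim rm^9$. By the weight of a set of indices we mean the sum of their stepsizes.

Since $H^2=\sigma/m$, the points of the ascending side of rank $J$ have norm at most $(J+\frac12)\sigma$. Hence the good indices of the sweep with $x_n\in B(0,r)$ have weight at least $m^J(H-2\sigma)\ge m^JH/2\ge1$.

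The rectangles of rank at least $J+3$, and the descending sides of rank at least $J$, produce no iterate in $B(0,r)$. So if $n$ is not good and $x_n\in B(0,r)$, then $\tau_n$ falls in one of the following parts of the sweep: a move outside the turns; a turn of rank less than $J$; a horizontal side, or the last $\sigma$ units of time of an ascending side, in a turn of rank $J$, $J+1$ or $J+2$. The indices with $\tau_n$ in a time interval of length $t\ge\sigma$ have weight at most $2t$. The weight of the indices in question is therefore at most
\[
2\big(2m+6Hm^{J-1}+3m^{J+2}\cdot7m\sigma\big)=O(m^{J-1}H).
\]
This is $O(1/m)$ times the weight of the good ones.

An unfinished $m$-sweep has weight at most $\Lambda_m+1$, while stage $m-1$ has already contributed at least $N_{m-1}\ge(m-1)\Lambda_m$ to $T_n(B(0,r))$. The segments joining the stages have finite total weight. Hence the proportion of $T_n(B(0,r))$ carried by good indices tends to $1$, and $R_n(B(0,r))\to(0,-1)$.

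\medskip\noindent\emph{Proof of ii).} We use reflected random walks on nested dyadic grids, as in \cite{Kong}, and make them pause for a long time at each site. Start from $x_0=(1,0)$. Let $t_m$ be the total duration of the stages before stage $m\geq1$, and put $M_m=m(1+t_m)$. During stage $m$ the step is a constant $\gamma=2^{-l_m}$, where $(l_m)$ is an increasing sequence of positive integers chosen below. Put $\sigma=\gamma^2/4$. The stage consists of $m^2\sigma^{-2}$ \emph{rounds}. Each round has the same even number of iterations and a duration in $[M_m,M_m+2]$.

Choose $v_n=(0,-1)$ when $z=0$ and $v_n=(0,1)$ when $z>0$. The second coordinate then alternates between $0$ and $\gamma$. The noise vanishes except at the last iteration of a round, where it equals $(\pm\sigma/\gamma,0)$ with an independent fair sign. Thus $y$ is constant during a round. From one round to the next it performs a simple random walk on $\sigma\mathbb Z\cap[0,1]$, in which the moves leaving $[0,1]$ are cancelled by the projection. Once the walk has visited $0$ and afterwards $1$, we switch the noise off until the end of the stage.

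The sum of $\gamma_n^6$ over stage $m$ is at most $16m^2(M_m+2)\gamma$, and we take $l_m$ so large that this is at most $2^{-m}$. The steps are deterministic, and Assumptions~\ref{as:1} and \ref{as:2} hold with $q=10$. From any starting site, the expected number of rounds needed to visit $0$ and then $1$ is at most $C\sigma^{-2}$, with $C$ an absolute constant. By Markov's inequality, this fails to happen during stage $m$ with probability at most $C/m^2$. By the Borel--Cantelli lemma, almost surely every late stage starts at $y=1$ and spends a round at every site of its grid. In particular, $0\in\acc\{x_n\}$.

Fix such an outcome, a radius $r\in(0,1)$ and a late stage $m$. Let $y$ be the largest site smaller than $r$. Then $y^2+\gamma^2\ge(y+\sigma)^2\ge r^2$, so $B(0,r)$ contains $(y,0)$ but not $(y,\gamma)$. Before the first round at $y$, no iterate of the stage lies in this ball. During that round, the iterates in the ball have weight at least $M_m/2$, and their drift is $(0,-1)$. The earlier stages have total weight $t_m\le M_m/m$, and $\norm{w_n}\le2$ for all $n$. At the end of that round we therefore have $R_n(B(0,r))=(0,-1)+O(1/m)$.\qed

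\end{document}
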